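# STABILITY AND STRONG CONVERGENCE OF FORWARD-BACKWARD SPLITTING FOR AFFINE INCLUSION PROBLEMS IN BANACH SPACES, WITH HILBERT SPACE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be m-accretive and $B$ be $\alpha$-inverse strongly accretive, both affine, and suppose that $A+B$ has a zero. We prove that in every Banach space the forward-backward method with a constant step $0<r<2\alpha$ has bounded iterates and increments of order $n^{-1/2}$, with constants independent of the space and the operators. In every reflexive space it converges strongly. The range of steps is that of Hilbert space, although the forward step may fail to be nonexpansive for every $r>0$. We then determine the exact step threshold, for affine problems in reflexive spaces, of a class of stationary multistep methods that includes relaxed, inertial and reflected splitting. It equals the threshold in the Euclidean plane unless one explicit coefficient vanishes, in which case it is zero.

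*Mathematics Subject Classification.* 47H06, 47J25, 47A35, 65J10.

*Key words and phrases.* Accretive operator, inclusion problem, forward-backward splitting method, power-bounded operator, multistep method.

## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$. Given an m-accretive operator $A:E\to2^E$ and an $\alpha$-inverse strongly accretive mapping $B:E\to E$, we look for $x\in E$ with

$$0\in Ax+Bx. \tag{1.1}$$

The forward-backward method (see Lions and Mercier [13]) iterates the mapping

$$T_r=(I+rA)^{-1}(I-rB).$$

In a Hilbert space the iterates converge weakly for every $0<r<2\alpha$, provided that (1.1) is solvable.

Extensions to Banach spaces have depended on the geometry of the norm. López et al. [14] and Cholamjiak [6] worked in uniformly convex, $q$-uniformly smooth spaces, with inverse strong accretivity of the matching order $q$. Shehu and Cai [20] and Luo [16] aimed at all uniformly convex and uniformly smooth spaces. Their standing assumption, however, gives the inequality

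$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+c\|y\|^2, \tag{1.2}$$

and it is equivalent to 2-uniform smoothness, as Sipoş [21] showed. This excludes $L^p$ for $p<2$. For $p>2$ it confines the step to $r<2\alpha/(p-1)$. Contreras and Peypouquet [7] also assume (1.2), and leave the extension of their results to general Banach spaces open. In finite dimensions, Davydov et al. [9] use either strong accretivity or weighted $\ell^1$ and $\ell^\infty$ norms.

These hypotheses serve to make $I-rB$ nonexpansive. That property can fail for every $r>0$, even for a linear $B$ on $\ell^p$ with $1<p<2$ (Example 4.1). One may therefore ask whether the geometric restrictions belong to the method or only to its proofs.

We answer this question for affine operators and constant steps. The operator $A$ may be unbounded or multivalued, and need not commute with $B$. For solvable problems we prove the following.

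1. If $0<r<2\alpha$, the powers $T_r^n$ are uniformly Lipschitz and $\|T_r^{n+1}x-T_r^nx\|=O(n^{-1/2})$ in every Banach space. The iterates stay within $O(\sqrt{r/\alpha})$ of the proximal point iterates of $A+B$, uniformly in $n$. They converge strongly if $E$ is reflexive (Theorem 3.2).
2. For the same steps, the Halpern-type algorithm of [16, Theorem 3.2] converges strongly in every reflexive space (Corollary 3.3).
3. For the multistep methods of Definition 2.6, one scalar inequality implies stability in all Banach spaces (Theorem 3.1). This yields the exact step threshold of each such method in the class of reflexive spaces (Theorem 3.4).

We make no claim for non-affine operators or for variable steps $r_n$.

The closest earlier results come from numerical analysis and linear operator theory. Thomée [22] and Brenner and Thomée [4, 5] showed that the balance between dissipation and dispersion decides the stability, outside Hilbert space, of difference schemes and rational approximations of semigroups. We borrow from them the idea of localizing in frequency. Dungey [10] characterized the power-bounded operators with $\|T^{n+1}-T^n\|=O(n^{-1/2})$. These works concern functions of a single operator, and we claim no novelty when only one operator is present. For two noncommuting operators, Rosales et al. [18] use numerical ranges in Euclidean space, and Akrivis and Li [1] treat parabolic problems by means of analytic semigroups.

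In our setting there is no joint functional calculus, no analyticity and no Plancherel theorem. A numerical range argument gives a resolvent bound, but Cauchy's formula turns that bound only into $\|T_r^n\|=O(\sqrt n)$. To remove this growth we decompose the orbit according to its frequency in the index $n$. On each band the method is a small perturbation of an implicit Euler scheme, whose dissipation absorbs the perturbation in any norm.

Section 2 collects definitions and lemmas. Section 3 contains the theorems and their proofs. Section 4 gives examples and computes the thresholds of several standard methods.

## 2. Preliminaries

The normalized duality mapping is $J(x)=\{j\in E^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}$. It is the subdifferential of $\frac12\|\cdot\|^2$. Hence it is monotone, and

$$[x,y]:=\lim_{s\downarrow0}\frac{\|x+sy\|^2-\|x\|^2}{2s}=\max_{j\in J(x)}\langle y,j\rangle. \tag{2.1}$$

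When $E$ is smooth, $j(x)$ denotes the only element of $J(x)$.

**Definition 2.1.** An operator $A:E\to2^E$ is called

(i) *accretive* if $[x-y,u-v]\ge0$ whenever $u\in Ax$ and $v\in Ay$;

(ii) *m-accretive* if it is accretive and $I+rA$ is surjective for some, equivalently all, $r>0$;

(iii) *$\alpha$-inverse strongly accretive* ($\alpha$-ISA), where $\alpha>0$, if $[x-y,u-v]\ge\alpha\|u-v\|^2$ whenever $u\in Ax$ and $v\in Ay$;

(iv) *affine* (*linear*) if its graph is an affine (linear) subspace of $E\times E$.

If $A$ is m-accretive, then $J_r^A=(I+rA)^{-1}$ is everywhere defined and nonexpansive (see [12]), so the graph of $A$ is closed. An $\alpha$-ISA mapping is $1/\alpha$-Lipschitz.

To include reflected methods, we allow a third operator. Fix $\alpha>0$ and $L\ge0$. A triple $(A,B,C)$ of affine operators is *admissible* if $A$ is m-accretive, $B:E\to E$ is $\alpha$-ISA, and $C:E\to E$ is accretive and $L$-Lipschitz. A *solution* is a zero of $A+B+C$.

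The next four lemmas are standard in substance. We include their short proofs.

**Lemma 2.2.** *Let $B$ be a bounded linear operator on $E$, let $a\ge0$, and suppose that $[x,Bx]\ge a\|Bx\|^2$ for all $x$. Then $\langle Bx,j\rangle\ge a\|Bx\|^2$ for all $x$ and all $j\in J(x)$.*

*Proof.* For $s>0$ put $x_s=x-sBx$, and choose $j_s\in J(x_s)$ with $\langle Bx_s,j_s\rangle\ge a\|Bx_s\|^2$. By monotonicity of $J$,

$$\langle Bx,j\rangle\ge\langle Bx,j_s\rangle\ge a\|Bx_s\|^2-s\|B^2x\|\,\|x_s\|.$$

Let $s\downarrow0$. □

It follows that $A+B$ is accretive for an admissible triple. It is m-accretive, since $I+s(A+B)$ is surjective for $0<s<\alpha$ by the contraction principle.

**Lemma 2.3.** *Let $(A,B,C)$ be a linear admissible triple. The complexification $X=E+iE$ has a complete complex norm, extending that of $E$, in which the complexified triple is admissible. If $\|u\|=1$ and $v\in Au$, there is a complex-linear functional $u^*$ on $X$ with $\|u^*\|=u^*(u)=1$ and*

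$$\operatorname{Re}u^*(v)\ge0,\qquad \operatorname{Re}u^*(Bu)\ge\alpha\|Bu\|^2,\qquad \operatorname{Re}u^*(Cu)\ge0.$$

*Proof.* For $u\in X$ put $u(t)=\operatorname{Re}(e^{it}u)\in E$, and define

$$\|u\|^2=\frac1\pi\int_0^{2\pi}\|u(t)\|^2\,dt.$$

This is a complex norm that extends the norm of $E$ and is equivalent to the product norm. The complexified operators act pointwise on the functions $u(\cdot)$. By (2.1) and dominated convergence,

$$[u,v]=\frac1\pi\int_0^{2\pi}[u(t),v(t)]\,dt.$$

Thus the triple is admissible on $X$, viewed as a real space.

Choose a real functional $j\in J(u)$ with $\langle v,j\rangle\ge0$, and let $u^*$ be the complex-linear functional with real part $j$. Then $\|u^*\|=1=\operatorname{Re}u^*(u)$, so $u^*(u)=1$. Lemma 2.2 gives the inequalities for $B$ and $C$. □

For a smooth $2\pi$-periodic function $U$ with values in $X$ or $\mathbb C$, and for $\tau\ge0$, put

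$$U_n=\frac1{2\pi}\int_0^{2\pi}U(t)e^{-int}\,dt,\qquad \|U\|_\tau=\sum_{n\in\mathbb Z}(1+\tau|n|)\|U_n\|<\infty .$$

**Lemma 2.4.** *Let $\phi$ be smooth, $2\pi$-periodic and scalar-valued. Then $\|\phi U\|_\tau\le\|\phi\|_\tau\|U\|_\tau$. Suppose also that $0<h\le1$, that $\tau\le2h$, that $\phi$ is supported in an arc of length $4h$, and that $|\phi^{(l)}|\le\Lambda h^{-l}$ for $0\le l\le3$. Then $\|\phi\|_\tau\le K_0\Lambda$, with an absolute constant $K_0$.*

*Proof.* The first claim follows from $1+\tau|n+k|\le(1+\tau|n|)(1+\tau|k|)$. For the second, the trivial bound and three integrations by parts give $|\phi_n|\le\Lambda h\min\{1,|hn|^{-3}\}$. Multiply by $1+2h|n|$ and sum. □

**Lemma 2.5.** *Let $T$ be a linear operator on a Banach space with $\sup_n\|T^n\|<\infty$ and $\|T^n(I-T)\|\to0$. If $y$ is a weak cluster point of $\{T^nx\}$, then $Ty=y$ and $T^nx\to y$ strongly.*

*Proof.* Since $(I-T)T^nx\to0$, we have $Ty=y$. Each $x-T^nx$ lies in the range of $I-T$, so $x-y$ lies in the norm closure of that range. On this closure $T^n\to0$ pointwise. □

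**Definition 2.6.** A *method* consists of real polynomials $P,Q,S,W$ of degree at most $m$, without constant terms and with coefficients $p_k,q_k,s_k,w_k$, such that

$$P(1)=Q(1)=S(1)=1,\qquad W(z)\ne1\quad\text{for }|z|\le1.$$

Put $\lambda=1-W(1)$. Given $r>0$ and $x_{-1},\dots,x_{-m}\in E$, the method generates, for $n\ge0$,

$$
\begin{aligned}
y_n&=J_r^A\Big(\sum_{k=1}^m\big(p_kx_{n-k}-rq_kBx_{n-k}-rs_kCx_{n-k}\big)\Big),\\
x_n&=\lambda y_n+\sum_{k=1}^mw_kx_{n-k}.
\end{aligned} \tag{2.2}
$$

Its *symbols* are the rational functions

$$\delta=1-\frac{\lambda P}{1-W},\qquad \beta=\frac{\lambda Q}{1-W},\qquad \gamma=\frac{\lambda S}{1-W}.$$

The symbols are holomorphic near the closed unit disc, and

$$\delta(0)=1,\quad \beta(0)=\gamma(0)=0,\qquad \delta(1)=0,\quad \beta(1)=\gamma(1)=1.$$

The forward-backward method corresponds to $P=Q=S=z$, $W=0$ and $C=0$.

A *planar problem* is an admissible triple on the Euclidean plane $\mathbb C$ that consists of multiplications by complex numbers $a,b,c$. Thus $\operatorname{Re}a\ge0$, and $b$ and $c$ belong respectively to

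$$D_B=\{b:\operatorname{Re}b\ge\alpha|b|^2\},\qquad D_C=\{c:\operatorname{Re}c\ge0,\ |c|\le L\}.$$

Define

$$f_r(z)=\min_{b\in D_B,\ c\in D_C}\operatorname{Re}\big(\delta(z)+r\beta(z)b+r\gamma(z)c\big). \tag{2.3}$$

The set $D_B$ is the disc with centre and radius $1/(2\alpha)$. Therefore

$$\min_{b\in D_B}\operatorname{Re}(\beta b)=-\frac{|\beta|-\operatorname{Re}\beta}{2\alpha}=-\frac{|1-\beta|^2-(1-|\beta|)^2}{4\alpha}. \tag{2.4}$$

## 3. Main results

### 3.1. Stability theorem

We first show that a scalar inequality controls the method in every Banach space.

**Theorem 3.1.** *Fix a method and $r>0$, and assume that for some $\kappa>0$*

$$f_r(e^{it})\ge\kappa(1-\cos t)\qquad\text{for all }t\in\mathbb R. \tag{3.1}$$

*Let $E$ be any real Banach space, let $(A,B,C)$ be an admissible triple with a solution $\bar x$, and let $\{x_n\}$ be generated by (2.2). Put $D=\max_{1\le k\le m}\|x_{-k}-\bar x\|$. Then*

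$$\|x_n-\bar x\|\le MD,\qquad \|x_{n+1}-x_n\|\le\frac{MD}{\sqrt{n+1}}\qquad(n\ge0), \tag{3.2}$$

*where $M$ depends only on the method, on $\kappa$, and on an upper bound for $r/\alpha+rL$. If $\{x_n\}$ has a weak cluster point, in particular if $E$ is reflexive, then it converges strongly to a solution.*

*Proof.* The constant sequence $\bar x$ satisfies (2.2). Hence $x_n-\bar x$ satisfies (2.2) for the linear parts of $A,B,C$, which form an admissible triple. We may therefore assume that the operators are linear and $\bar x=0$. We work in the space $X$ of Lemma 2.3.

The letter $K$ denotes constants with the same dependence as $M$. For $|z|\le1$ put

$$\mathcal L(z)=\delta(z)I+rA+r\beta(z)B+r\gamma(z)C,\qquad \omega(z)=(1-\operatorname{Re}z)^{1/2}.$$

The graph of $\mathcal L(z)$ is a closed linear subspace of $X\times X$, and

$$|1-z|\le\sqrt2\,\omega(z)\le2. \tag{3.3}$$

For fixed $b$ and $c$, apply the minimum principle for harmonic functions to (3.1). This gives

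$$f_r(z)\ge\kappa\,\omega(z)^2\qquad(|z|\le1). \tag{3.4}$$

We note two consequences. Taking $b=c=0$ and real $z\uparrow1$, we get

$$d:=-\delta'(1)\ge\kappa>0.$$

Taking $b=0$ and $c=\pm iL$, we get $rL|\operatorname{Im}\gamma(e^{it})|\le\operatorname{Re}\delta(e^{it})=O(t^2)$. Hence $\gamma'(1)=0$ if $L>0$. If $L=0$, then $C=0$ and all terms containing $\gamma$ below are absent.

We proceed in five steps.

**Step 1.** *There is $\kappa_1>0$, with the same dependence as $M$, such that for $|z|\le1$, $\sigma\ge0$ and $g\in\sigma u+\mathcal L(z)u$,*

$$\sigma\|u\|+\kappa_1\Phi_z(u)\le\|g\|,\qquad \Phi_z(u):=\omega(z)^2\|u\|+\omega(z)\sqrt{r\alpha}\,\|Bu\|. \tag{3.5}$$

We may assume that $\|u\|=1$. Write $g=(\sigma+\delta)u+rv+r\beta Bu+r\gamma Cu$ with $v\in Au$, and take $u^*$ from Lemma 2.3. Then $b=u^*(Bu)\in D_B$ and $c=u^*(Cu)\in D_C$. Moreover,

$$\|g\|\ge\sigma+\Gamma,\qquad \Gamma:=\operatorname{Re}(\delta+r\beta b+r\gamma c)\ge\kappa\omega^2 .$$

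Put $\nu=\sqrt{r\alpha}\,\|Bu\|$, so that $r\operatorname{Re}b\ge\nu^2$ and $r|b|\le\sqrt{r/\alpha}\,\nu$. Since $0\in D_B$, (3.4) gives $\operatorname{Re}(\delta+r\gamma c)\ge0$. By (3.3), $|\beta-1|\le K\omega$. Consequently

$$\Gamma\ge r\operatorname{Re}(\beta b)\ge\nu^2-K\omega\nu\ge\omega\nu-\tfrac14(K+1)^2\omega^2.$$

The two lower bounds for $\Gamma$ give $\omega^2+\omega\nu\le K\Gamma$, which proves (3.5).

**Step 2.** *For $|z|<1$, the inverse $R(z)=\mathcal L(z)^{-1}$ is a bounded operator on $X$, holomorphic in $z$.*

Put $G(z)=(1-\delta(z))I-r\beta(z)B-r\gamma(z)C$. Then $G(0)=0$, and

$$v\in\mathcal L(z)u\iff (I-J_r^AG(z))u=J_r^Av .$$

Suppose that $(I-J_r^AG(z))x=g$. Then $u=x-g$ satisfies $G(z)g\in\mathcal L(z)u$. By Step 1,

$$\|x\|\le\big(1+\kappa_1^{-1}\omega(z)^{-2}\|G(z)\|\big)\|g\|.$$

Thus $I-J_r^AG(z)$ is bounded below for each $|z|<1$.

An operator that is bounded below and is a norm limit of invertible operators is invertible. So the set of $z$ for which $I-J_r^AG(z)$ is invertible is open and relatively closed in the open disc. It contains $0$, and hence is the whole disc. We obtain

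$$R(z)=(I-J_r^AG(z))^{-1}J_r^A=\sum_{n\ge0}R_nz^n\qquad(|z|<1).$$

**Step 3.** *There is $\eta\in(0,\frac12]$, with the same dependence as $M$, for which the following holds. Let $\frac12\le\varrho<1$ and $t_0\in\mathbb R$, and put*

$$z(t)=\varrho e^{it},\quad z_0=z(t_0),\quad \omega_0=\omega(z_0),\quad h=\eta\omega_0,\quad \tau=\eta\omega_0^2 .$$

*Let $U,F$ be smooth periodic $X$-valued functions such that $U$ is supported in the arc $|t-t_0|\le h$ and $F(t)\in\mathcal L(z(t))U(t)$ for all $t$. Then*

$$\sup_{n\in\mathbb Z}\,(1+\tau|n|)\|U_n\|+\omega_0\sqrt{r\alpha}\,\|BU\|_\tau\le K\|F\|_\tau . \tag{3.6}$$

Until $\eta$ is chosen, all constants are independent of it. Note that $h\le1$, $h\le\omega_0$ and $\tau\le2h$.

Take a smooth periodic cutoff $\psi$ that equals $1$ on $|t-t_0|\le h$, is supported in $|t-t_0|\le2h$, and satisfies $|\psi^{(l)}|\le Kh^{-l}$ for $l\le3$. On its support, $|1-z(t)|\le3\omega_0$ by (3.3). Define

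$$
\begin{aligned}
e_1(t)&=\delta(z(t))-\delta(z_0)-d\,(1-e^{i(t-t_0)}),\\
e_2(t)&=\beta(z(t))-\beta(z_0),\\
e_3(t)&=\gamma(z(t))-\gamma(z_0).
\end{aligned}
$$

These functions vanish at $t_0$, and their first three derivatives are bounded by $K$. Writing $z=z(t)$, we also have

$$e_1'(t)=i\big(z\delta'(z)-\delta'(1)\big)+id\,(e^{i(t-t_0)}-1),\qquad e_3'(t)=iz\big(\gamma'(z)-\gamma'(1)\big).$$

Hence $|e_1'|+|e_3'|\le K\omega_0$ on the support of $\psi$. Apply Lemma 2.4 to $\psi e_1$ and $\psi e_3$ with $\Lambda=Kh\omega_0$, and to $\psi e_2$ with $\Lambda=Kh$. The result is

$$\|\psi e_1\|_\tau+\|\psi e_3\|_\tau\le K\eta\omega_0^2,\qquad \|\psi e_2\|_\tau\le K\eta\omega_0 .$$

Now put

$$H=F-e_1U-re_2BU-re_3CU,\qquad \Sigma=\omega_0^2\|U\|_\tau+\omega_0\sqrt{r\alpha}\,\|BU\|_\tau .$$

Since $U=\psi U$ and $r=\sqrt{r/\alpha}\sqrt{r\alpha}$, we get

$$\|H\|_\tau\le\|F\|_\tau+K\eta\Sigma . \tag{3.7}$$

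The hypothesis on $U$ and $F$ can be rewritten as

$$H(t)-d\,(1-e^{i(t-t_0)})U(t)\in\mathcal L(z_0)U(t).$$

The graph of $\mathcal L(z_0)$ is a closed subspace independent of $t$, so we may take Fourier coefficients:

$$H_n+de^{-it_0}U_{n-1}\in dU_n+\mathcal L(z_0)U_n .$$

Step 1 with $\sigma=d$ gives

$$d\|U_n\|+\kappa_1\Phi_{z_0}(U_n)\le d\|U_{n-1}\|+\|H_n\|.$$

Multiply by $\pi_n=1+\tau|n|$, use $\pi_n\le\pi_{n-1}+\tau$, and sum over $n\le N$. All series converge, because $U$ and $H$ are smooth. By (3.7),

$$
\begin{aligned}
d\pi_N\|U_N\|+\kappa_1\sum_{n\le N}\pi_n\Phi_{z_0}(U_n)
&\le d\tau\sum_{n\in\mathbb Z}\|U_n\|+\|H\|_\tau\\
&\le\|F\|_\tau+K_1\eta\Sigma ,
\end{aligned} \tag{3.8}
$$

with $K_1$ independent of $\eta$.

Fix $\eta\in(0,\frac12]$ with $K_1\eta\le\kappa_1/2$. Letting $N\to\infty$ in (3.8) gives $\Sigma\le2\kappa_1^{-1}\|F\|_\tau$. Substituting this into (3.8) gives $d\pi_N\|U_N\|\le2\|F\|_\tau$ for every $N$. This proves (3.6). From now on, constants may depend on $\eta$.

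**Step 4.** *With $R_{-1}=0$, we have*

$$\|R_N\|\le K,\qquad \|R_N-R_{N-1}\|\le K(N+1)^{-1/2}\qquad(N\ge0). \tag{3.9}$$

Fix $N$ and take $\varrho=1-1/(N+2)$, so that $\varrho^N\ge\frac14$. Write $\omega(t)$ for $\omega(\varrho e^{it})$. Then

$$|\omega'(t)|=\frac{|\varrho\sin t|}{2\omega(t)}\le1,\qquad \omega(t)^2\ge\frac1{N+2}+\frac{t^2}{\pi^2}\quad(|t|\le\pi). \tag{3.10}$$

Divide the circle by finitely many cyclically ordered points $t_k$, so that the integrals $\int_{t_k}^{t_{k+1}}dt/\omega(t)$ have a common value in $[\eta/4,\eta/2]$. Put $\omega_k=\omega(t_k)$, $h_k=\eta\omega_k$ and $\tau_k=\eta\omega_k^2$.

Since $|(\log\omega)'|\le1/\omega$, we have $\omega_k/2\le\omega\le2\omega_k$ on $[t_{k-1},t_{k+1}]$. The two arcs adjacent to $t_k$ therefore have lengths between $h_k/8$ and $h_k$. Rescaling one fixed smooth step function to each arc, we obtain a smooth partition of unity $\{\chi_k\}$ with

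$$\operatorname{supp}\chi_k\subset[t_{k-1},t_{k+1}],\qquad |\chi_k^{(l)}|\le Kh_k^{-l}\quad(l\le3).$$

By (3.10), for $s=1,2$,

$$\sum_k\omega_k^{-s}\le K\int_{-\pi}^{\pi}\omega(t)^{-s-1}\,dt\le K(N+1)^{s/2}. \tag{3.11}$$

Let $v\in X$ and $\epsilon\in\{0,1\}$. Apply Step 3 at $t_k$ to

$$F^k(t)=\chi_k(t)(1-z(t))^\epsilon v,\qquad U^k(t)=R(z(t))F^k(t).$$

Lemma 2.4 gives $\|F^k\|_{\tau_k}\le K\omega_k^\epsilon\|v\|$. Since $\tau_k\le1$, we have $1+\tau_kN\ge\tau_k(N+1)$. Hence (3.6) yields

$$\|U^k_N\|\le\frac{K\omega_k^{\epsilon-2}}{N+1}\|v\|.$$

By (3.11), $\|\sum_kU_N^k\|\le K(N+1)^{-\epsilon/2}\|v\|$. The sum equals $\varrho^NR_Nv$ if $\epsilon=0$, and $\varrho^N(R_N-R_{N-1})v$ if $\epsilon=1$. This proves (3.9).

**Step 5.** *We pass to the iterates.*

Consider the formal power series $\hat x=\sum_{n\ge0}x_nz^n$ and $\hat y=\sum_{n\ge0}y_nz^n$. By (2.2),

$$(1-W)\hat x=\lambda\hat y+g_1,\qquad \hat y=J_r^A\big((P-rQB-rSC)\hat x+g_2\big).$$

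Here $g_1,g_2$ are polynomials of degree less than $m$, determined by the initial points, whose coefficients have norm at most $KD$.

Put $g=g_2+\lambda^{-1}Gg_1$. Eliminating $\hat x$ gives $\hat y=J_r^A(G\hat y+g)$, so $\hat y=Rg$. Therefore

$$\hat x=R\,\frac{\lambda g}{1-W}+\frac{g_1}{1-W}.$$

The polynomial $1-W$ has no zero in the closed disc. Hence the $n$th coefficients of both fractions are bounded by $KD\vartheta^n$, where $\vartheta<1$ depends only on the method. Convolving these bounds with (3.9) gives (3.2).

Finally, let $\mathbf T$ be the linear operator on $E^m$ that maps $(x_{n-1},\dots,x_{n-m})$ to $(x_n,\dots,x_{n-m+1})$. By (3.2), it satisfies the hypotheses of Lemma 2.5. If $x$ is a weak cluster point of $\{x_n\}$, then $(x,\dots,x)$ is a weak cluster point of the corresponding orbit of $\mathbf T$, because $x_{n+1}-x_n\to0$. Thus $x_n\to x$ strongly and $(x,\dots,x)$ is fixed by $\mathbf T$. Since $\lambda\ne0$, this means that $x=J_r^A(x-rBx-rCx)$. So $x$ is a solution. □

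### 3.2. Convergence theorem for the forward-backward method

For the basic method, the local estimate (3.6) also gives a comparison with the proximal point algorithm.

**Theorem 3.2.** *For each $\mu\in(0,2)$ there is a constant $M=M(\mu)$ with the following property. Let $E$ be any real Banach space, let $A$ be affine and m-accretive, and let $B:E\to E$ be affine and $\alpha$-ISA. Assume that $Z=(A+B)^{-1}(0)\ne\emptyset$ and $0<r\le\mu\alpha$. Then, for all $x\in E$ and $n\ge1$:*

(i) *$T_r^n$ is Lipschitz with constant $1+M\sqrt{r/\alpha}$, and*

$$\|T_r^nx-(J_r^{A+B})^nx\|\le M\sqrt{r/\alpha}\,\operatorname{dist}(x,Z);$$

(ii) *$\|T_r^{n+1}x-T_r^nx\|\le Mn^{-1/2}\operatorname{dist}(x,Z)$;*

(iii) *if $E$ is reflexive, then $T_r^nx$ converges strongly to a point $\Pi x\in Z$. If $E$ is also smooth, then $\Pi$ is the sunny nonexpansive retraction of $E$ onto $Z$.*

*Proof.* Take $C=0$ and $L=0$. Here $\delta=1-z$ and $\beta=z$, so (2.4) gives

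$$f_r(e^{it})=\Big(1-\frac r{2\alpha}\Big)(1-\cos t).$$

Theorem 3.1 applies with $\kappa=1-\mu/2$. This proves (ii) and the convergence in (iii). For the rest, translate by an arbitrary point of $Z$, so that $A$ and $B$ are linear.

To prove (i), we keep the notation of the preceding proof. The triple $(A+B,0,0)$ is also admissible. For it, write

$$\mathcal L^0(z)=(1-z)I+r(A+B)=\mathcal L(z)+r(1-z)B,\qquad R^0=(\mathcal L^0)^{-1}.$$

Step 3 holds for both triples with the same $\eta$. Step 2 gives $R_N=T_r^NJ_r^A$ and $R_N^0=(J_r^{A+B})^{N+1}$.

With the partition of Step 4, put $U^k=\chi_kR(z)v$ and $V^k=\chi_k(R(z)-R^0(z))v$, where $z=z(t)$. Then

$$r(1-z)BU^k\in\mathcal L^0(z)V^k .$$

Let $\psi_k$ be the cutoff of Step 3 at $t_k$. By Lemma 2.4, $\|\psi_k(1-z)\|_{\tau_k}\le K\omega_k$. Hence (3.6), applied to $U^k$, gives

$$\|r(1-z)BU^k\|_{\tau_k}\le Kr\omega_k\|BU^k\|_{\tau_k}\le K\sqrt{r/\alpha}\,\|v\|.$$

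Now apply (3.6) to $V^k$ and $\mathcal L^0$. We obtain

$$\|V_N^k\|\le \frac{K\sqrt{r/\alpha}}{(N+1)\omega_k^2}\|v\|.$$

Summing by means of (3.11) gives $\|R_N-R_N^0\|\le K\sqrt{r/\alpha}$. Since $T_r^{N+1}=R_N-rR_NB$ and $\|rB\|\le r/\alpha$, it follows that

$$\|T_r^{N+1}-(J_r^{A+B})^{N+1}\|\le K\sqrt{r/\alpha}.$$

This proves (i), because $J_r^{A+B}$ is nonexpansive.

Finally, let $E$ be reflexive and smooth, and let $y\in Z$. Since $-By\in Ay$, we have $\alpha\|By\|^2\le\langle By,j(y)\rangle\le0$. Hence $By=0$, and both $J_r^A$ and $(I+B)^{-1}$ fix $y$.

If a linear operator $V$ of norm at most one fixes $y$, then $V^*j(y)\in J(y)$, so $V^*j(y)=j(y)$. Thus $(J_r^A)^*j(y)=j(y)$ and $B^*j(y)=0$, and so $T_r^*j(y)=j(y)$. Taking $y=\Pi x$, we get

$$\|\Pi x\|^2=\lim_n\langle T_r^nx,j(y)\rangle=\langle x,j(y)\rangle\le\|x\|\,\|\Pi x\|.$$

So $\Pi$ is a nonexpansive linear projection onto $Z$. Every linear projection is sunny. □

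The next corollary treats the algorithm of [16, Theorem 3.2], for affine operators and a constant step.

**Corollary 3.3.** *Let $A$, $B$ and $Z$ be as in Theorem 3.2, let $E$ be reflexive, and let $0<r<2\alpha$. Let $\alpha_n,t_n\ge0$ satisfy $\alpha_n+t_n\le1$ and*

(i) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(ii) *$\liminf_nt_n>0$.*

*Then, for all $u,x_0\in E$, the sequence*

$$x_{n+1}=\alpha_nu+(1-\alpha_n-t_n)x_n+t_nT_rx_n$$

*converges strongly to $\Pi u$.*

*Proof.* Translate by $\Pi u$. Then $T_r$ is linear and power-bounded, and $T_r^nu\to0$. After discarding finitely many indices, we have $\alpha_n<1$ and $t_n\ge\varepsilon>0$. Put

$$t_n'=\frac{t_n}{1-\alpha_n}\in[\varepsilon,1],\qquad V_n=(1-t_n')I+t_n'T_r,\qquad \pi_{k,n}=\prod_{l=k}^n(1-\alpha_l).$$

Then

$$x_{n+1}=\pi_{0,n}V_n\cdots V_0x_0+\sum_{k=0}^n\alpha_k\pi_{k+1,n}V_n\cdots V_{k+1}u.$$

The product $V_n\cdots V_{k+1}$ is the expectation of $T_r^\xi$, where $\xi$ is a sum of $n-k$ independent Bernoulli variables with success probabilities at least $\varepsilon$. These products are therefore uniformly bounded, and $\|V_n\cdots V_{k+1}u\|\le c_{n-k}$ for some sequence $c_l\to0$.

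The first term tends to zero because $\pi_{0,n}\to0$. The weights $\alpha_k\pi_{k+1,n}$ have sum at most one. For each fixed $l$, the weight with $k=n-l$ tends to zero. Hence the sum also tends to zero. □

### 3.3. Exact range of step sizes

Fix a method, $\alpha$ and $L$. Call a step $r$ *good* for a class of admissible triples if, for every solvable triple in the class, every sequence (2.2) converges strongly to a solution. The *threshold* of the class is the supremum of all $\bar r\ge0$ such that every $r\in(0,\bar r)$ is good.

Let $r_{\rm pl}$, $r_{\rm Hil}$ and $r_{\rm ref}$ be the thresholds for planar problems, for admissible triples in Hilbert spaces, and for admissible triples in reflexive spaces. Clearly $r_{\rm ref}\le r_{\rm Hil}\le r_{\rm pl}$. Put

$$r_*=\sup\big(\{0\}\cup\{r>0:\ f_r(e^{it})>0\text{ for }0<t<2\pi\}\big).$$

**Theorem 3.4.** *For every method in the sense of Definition 2.6, the following hold.*

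(i) *If $\delta'(1)+\delta''(1)\ne0$, then $r_{\rm ref}=r_{\rm Hil}=r_{\rm pl}=r_*$. Moreover, for $0<r<r_*$ the conclusions of Theorem 3.1 hold in every Banach space.*

(ii) *If $\delta'(1)+\delta''(1)=0$, then $r_{\rm ref}=0$. If in addition some step is good for planar problems, then for every $r>0$ and every $p\in(1,\infty)\setminus\{2\}$ the method has an unbounded orbit in $L^p(\mathbb R)$, with $Af=f'$ and $B=C=0$.*

*Proof.* Suppose that $f_r(z)\le0$ for some $z\ne1$ with $|z|=1$. Choose $b,c$ attaining the minimum in (2.3), and put

$$a=-r^{-1}\delta(z)-\beta(z)b-\gamma(z)c.$$

Then $\operatorname{Re}a\ge0$, and the divergent sequence $x_n=z^{-n}$ satisfies (2.2) for the planar problem $(a,b,c)$. So every step that is good for planar problems satisfies

$$\operatorname{Re}\delta(e^{it})\ge f_r(e^{it})>0\qquad(0<t<2\pi). \tag{3.12}$$

In particular, $r_{\rm pl}\le r_*$. Note also that

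$$\operatorname{Re}\delta(e^{it})=-\tfrac12\big(\delta'(1)+\delta''(1)\big)t^2+O(t^4). \tag{3.13}$$

**Case 1.** Suppose that $\delta'(1)+\delta''(1)\ne0$. Let $0<r<r_*$, and choose $r'>r$ for which (3.12) holds. By (3.13) and compactness, $\operatorname{Re}\delta(e^{it})\ge\kappa_0(1-\cos t)$ for some $\kappa_0>0$. Since $f_r$ is affine in $r$,

$$f_r(e^{it})=\frac r{r'}f_{r'}(e^{it})+\Big(1-\frac r{r'}\Big)\operatorname{Re}\delta(e^{it})\ge\Big(1-\frac r{r'}\Big)\kappa_0(1-\cos t).$$

Theorem 3.1 applies and gives $r_{\rm ref}\ge r_*$. This proves (i).

**Case 2.** Suppose that $\delta'(1)+\delta''(1)=0$. If no step is good for planar problems, there is nothing to prove. Otherwise, (3.12) and $\delta(0)=1$ show that $\operatorname{Re}\delta>0$ on the closed disc except at $1$. We combine Dahlquist's order barrier [8] with the dispersion mechanism of [4, 22].

Harnack's inequality gives $\delta(s)\ge(1-s)/(1+s)$ for $0\le s<1$. Hence $d=-\delta'(1)>0$, and

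$$g(\zeta):=\delta(e^{-\zeta})=d\zeta+d_3\zeta^3+O(\zeta^4),$$

with real coefficients. The function

$$\Psi(z)=\frac1{\delta(z)}-\frac1{2d}\,\frac{1+z}{1-z}$$

is holomorphic near the closed disc. Its real part is nonnegative on the circle, and hence in the disc. As $\zeta\downarrow0$,

$$\Psi(e^{-\zeta})=-\Big(\frac{d_3}{d^2}+\frac1{12d}\Big)\zeta+O(\zeta^2).$$

Thus $d_3\le-d/12<0$.

Let $g^{-1}$ be the local inverse of $g$ at $0$. For small real $\xi$,

$$\varphi(\xi):=g^{-1}(-ir\xi)=-\frac{ir}d\,\xi+ic_3\xi^3+O(\xi^4),\qquad c_3=-\frac{d_3r^3}{d^4}>0 .$$

Choose a real, even, smooth function $\chi$ with small support and $\chi(0)=1$. Let $M_n$ be the Fourier multiplier with symbol $m_n=\chi e^{n\varphi}$. It is convolution with a real Schwartz function.

The operator $Af=f'$, with domain $W^{1,p}(\mathbb R)$, is m-accretive and has symbol $i\xi$. Since $\delta(e^{-\varphi(\xi)})+ir\xi=0$, the sequence $x_n=M_nf$, $n\ge-m$, satisfies (2.2) for every $f\in L^p(\mathbb R)$.

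Assume that all these orbits are bounded. Then $\sup_n\|M_n\|<\infty$ by the uniform boundedness principle. We use the following standard facts about the multiplier norm on $L^p$ [11]:

- it dominates the supremum norm;
- it is the same for $p$ and its conjugate exponent;
- it is invariant under $m(\xi)\mapsto e^{is\xi}m(s'\xi)$ for real $s$ and $s'\ne0$;
- a uniform bound on it passes to pointwise limits.

We may thus assume that $p>2$. Since

$$e^{in^{2/3}r\xi/d}\,m_n(n^{-1/3}\xi)\to e^{ic_3\xi^3},$$

the operators $\mathcal U_t$ with symbols $e^{it\xi^3}$, $t\in\mathbb R$, are uniformly bounded on complex $L^p$.

Take $f\ne0$ whose Fourier transform is smooth and supported in $[1,2]$. Van der Corput's lemma gives $\|\mathcal U_tf\|_{L^\infty}=O(t^{-1/2})$ as $t\to\infty$, while $\|\mathcal U_tf\|_{L^2}$ is constant. Hence $\|\mathcal U_tf\|_{L^p}\to0$. This contradicts $f=\mathcal U_{-t}\mathcal U_tf$, and proves (ii). □

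## 4. Examples

The first two examples concern the scope and sharpness of Theorem 3.2. The others apply Theorem 3.4.

**Example 4.1.** *For $1<p<2$, there is a linear inverse strongly accretive operator $B$ on $\ell^p$ with $\|I-rB\|>1$ for every $r>0$.*

For $0<\varepsilon\le1$, let $E_\varepsilon$ be $\mathbb R^2$ with the norm $\|(s,t)\|^p=|s|^p+\varepsilon|t|^p$. Write $s^*=|s|^{p-1}\operatorname{sign}s$, and define

$$B'(s,t)=\big(\varepsilon(s-t),\,t-s\big),\qquad B''(s,t)=\big(-\varepsilon s-\varepsilon(p-1)(t-s),\,s\big).$$

For a unit vector $x=(s,t)$, we have $\langle B'x,j(x)\rangle=\varepsilon g_1$ and $\langle B''x,j(x)\rangle=\varepsilon g_2$, where

$$g_1=(s-t)(s^*-t^*),\qquad g_2=s(t^*-s^*)-(p-1)(t-s)s^* .$$

Both functions are continuous, even and homogeneous of degree $p$, and $g_1>0$ off the diagonal. As $t\to1$, we have $g_1(1,t)\sim(p-1)(t-1)^2$ and $g_2(1,t)=O((t-1)^2)$. Hence $|g_2|\le kg_1$ for some $k=k(p)$. Put

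$$B_\varepsilon=(k+1)B'+B''+\varepsilon^{2/p}I.$$

A unit vector satisfies $|s|\le1$ and $|t|\le\varepsilon^{-1/p}$, so $g_1\ge(p-1)\varepsilon^{2/p-1}|s-t|^2$. Consequently

$$\langle B_\varepsilon x,j(x)\rangle\ge\varepsilon^{2/p}\big(1+(p-1)|s-t|^2\big),\qquad \|B_\varepsilon x\|\le K_p\,\varepsilon^{1/p}(1+|s-t|).$$

Thus $B_\varepsilon$ is $\alpha$-ISA, with $\alpha>0$ depending only on $p$. On the other hand, for $x=(1,1)$ and fixed $r>0$,

$$\|x-rB_\varepsilon x\|^p-\|x\|^p=\varepsilon\big(|1-r|^p-1+pr\big)+o(\varepsilon),$$

which is positive for small $\varepsilon$.

Let $B$ be the direct sum of the operators $B_{1/n}$ on the $\ell^p$-sum of the spaces $E_{1/n}$. This space is isometric to $\ell^p$, and $\|I-rB\|>1$ for every $r>0$. For a unit vector $x=(x_n)$, Jensen's inequality gives

$$\langle Bx,j(x)\rangle\ge\alpha\sum_{x_n\ne0}\|x_n\|^p\Big(\frac{\|B_{1/n}x_n\|}{\|x_n\|}\Big)^2\ge\alpha\|Bx\|^2 .$$

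So $B$ is $\alpha$-ISA. Theorem 3.2 applies to it, together with any affine m-accretive $A$ for which (1.1) is solvable.

**Example 4.2.** *The step bound and both orders in Theorem 3.2 are sharp.*

For $A=0$, $B=I/\alpha$ and $r=2\alpha$, we have $T_r=-I$.

Next let $E=\mathbb C$ and $\varepsilon=\sqrt{r/\alpha}$. Consider the planar problem with

$$ra=\frac i{\sqrt n},\qquad \alpha b=\frac{is}{1+is},\qquad s=\frac1{\varepsilon\sqrt n}.$$

Then $rb=i\varepsilon n^{-1/2}+n^{-1}+O(n^{-3/2})$. As $n\to\infty$,

$$|T_r|^n\to e^{-(3-\varepsilon^2)/2},\qquad |J_r^{A+B}|^n\to e^{-(3+2\varepsilon+\varepsilon^2)/2},\qquad \sqrt n\,|1-T_r|\to1+\varepsilon .$$

The first two limits differ by at least $e^{-3/2}(1-e^{-\varepsilon})$. So neither the order $\sqrt{r/\alpha}$ in the comparison estimate of (i) nor the order $n^{-1/2}$ in (ii) can be improved.

**Example 4.3.** For $0\le\theta<1$ and $\lambda>0$, consider the relaxed inertial method

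$$v_n=x_n+\theta(x_n-x_{n-1}),\qquad x_{n+1}=(1-\lambda)v_n+\lambda T_rv_n,$$

studied in Hilbert spaces in [2, 3, 15]. Take $L=0$, and assume that

$$\mu_*:=2(1-\lambda)+\lambda\,\frac{1-3\theta}{(1-\theta)^2}>0 .$$

Here $P=Q=(1+\theta)z-\theta z^2$ and $W=(1-\lambda)P$. For $|z|\le1$ and $z\ne1$,

$$\operatorname{Re}\frac{1-W}{1-P}=1-\lambda+\frac\lambda{1-\theta}\operatorname{Re}\Big(\frac1{1-z}-\frac\theta{1-\theta z}\Big)\ge\frac{\mu_*}2,$$

with equality in the limit $z\to1$ along the circle. In particular, $W\ne1$ on the closed disc.

We have $\delta=(1-P)/(1-W)$ and $\beta=1-\delta$. On the circle, (2.4) gives

$$f_r\ge\frac12\Big(\mu_*-\frac r{2\alpha}\Big)|\delta|^2,$$

and the two sides differ by $o(t^2)$ at $z=e^{it}$ as $t\to0$. The only zero of $\delta$ on the circle is the simple zero at $1$. Hence

$$r_{\rm ref}=r_{\rm Hil}=2\alpha\mu_*.$$

Without inertia, the range is $r<2\alpha(2-\lambda)$. Without relaxation, it is $r<2\alpha(1-3\theta)/(1-\theta)^2$.

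**Example 4.4.** The three-operator reflected method of Malitsky and Tam [17] is

$$x_{n+1}=J_r^A(x_n-rBx_n-2rCx_n+rCx_{n-1}).$$

Its symbols are $\delta=1-z$, $\beta=z$ and $\gamma=1-(1-z)^2$. Since $\operatorname{Re}(\gamma c)\ge-L|1-z|^2$ for $c\in D_C$,

$$f_r(e^{it})\ge\Big(1-\frac r{2\alpha}-2rL\Big)(1-\cos t).$$

Equality holds at $t=\pi/2$, as one sees by taking $c=iL$. Hence

$$r_{\rm ref}=r_{\rm Hil}=\frac2{4L+1/\alpha}.$$

When $B=0$, we may take $\alpha$ arbitrarily large. So forward-reflected-backward splitting converges strongly for solvable affine problems in every reflexive space whenever $2rL<1$. This is the Hilbert space bound of [17], whose sharpness was shown by Shehu [19].

**Example 4.5.** The second alternative of Theorem 3.4 occurs for the extrapolated two-step backward differentiation method

$$x_{n+1}=J_r^A\big(\tfrac43x_n-\tfrac13x_{n-1}-2rBx_n+rBx_{n-1}\big).$$

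With $L=0$, we have $\operatorname{Re}\delta(e^{it})=\frac23(1-\cos t)^2$ and $\beta=1-(1-z)^2$. By (2.4),

$$f_r(e^{it})\ge\Big(\frac23-\frac r\alpha\Big)(1-\cos t)^2 .$$

Let $r<2\alpha/3$. For a planar problem, the polynomial $\delta+ra+r\beta b$ then has positive real part on the closed disc, except possibly at $1$. A zero at $1$ occurs only if $a+b=0$, and it is simple by Harnack's inequality. The nonzero characteristic roots of the recurrence are the reciprocals of the zeros of this polynomial, so every orbit converges to a solution.

Thus $r_{\rm pl}\ge2\alpha/3$. Nevertheless, by Theorem 3.4(ii), the method has an unbounded orbit in $L^p(\mathbb R)$ for every $r>0$ and every $p\in(1,\infty)\setminus\{2\}$.

## References

[1] G. Akrivis and B. Li, *Maximum norm analysis of implicit-explicit backward difference formulas for nonlinear parabolic equations*, arXiv:1606.01338.

[2] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal. **9** (2001), 3–11.

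[3] H. Attouch and A. Cabot, *Convergence of a relaxed inertial forward-backward algorithm for structured monotone inclusions*, Appl. Math. Optim. **80** (2019), 547–598.

[4] P. Brenner and V. Thomée, *Stability and convergence rates in $L_p$ for certain difference schemes*, Math. Scand. **27** (1970), 5–23.

[5] P. Brenner and V. Thomée, *On rational approximations of semigroups*, SIAM J. Numer. Anal. **16** (1979), 683–694.

[6] P. Cholamjiak, *A generalized forward-backward splitting method for solving quasi inclusion problems in Banach spaces*, Numer. Algorithms **71** (2016), 915–932.

[7] A. Contreras and J. Peypouquet, *Forward-backward approximation of evolution equations in finite and infinite horizon*, arXiv:1912.06225.

[8] G. Dahlquist, *A special stability problem for linear multistep methods*, BIT **3** (1963), 27–43.

[9] A. Davydov, S. Jafarpour, A. V. Proskurnikov and F. Bullo, *Non-Euclidean monotone operator theory and applications*, arXiv:2303.11273.

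[10] N. Dungey, *On time regularity and related conditions for power-bounded operators*, Proc. London Math. Soc. **97** (2008), 97–116.

[11] L. Hörmander, *Estimates for translation invariant operators in $L^p$ spaces*, Acta Math. **104** (1960), 93–140.

[12] T. Kato, *Nonlinear semigroups and evolution equations*, J. Math. Soc. Japan **19** (1967), 508–520.

[13] P. L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal. **16** (1979), 964–979.

[14] G. López, V. Martín-Márquez, F. Wang and H. K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal. **2012** (2012), Article ID 109236.

[15] D. A. Lorenz and T. Pock, *An inertial forward-backward algorithm for monotone inclusions*, J. Math. Imaging Vision **51** (2015), 311–325.

[16] Y. Luo, *Weak and strong convergence results of forward-backward splitting methods for solving inclusion problems in Banach spaces*, J. Nonlinear Convex Anal. **21** (2020), 341–353.

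[17] Y. Malitsky and M. K. Tam, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim. **30** (2020), 1451–1472.

[18] R. R. Rosales, B. Seibold, D. Shirokoff and D. Zhou, *Unconditional stability for multistep ImEx schemes: theory*, arXiv:1609.04130.

[19] Y. Shehu, *The sharp step-size constant for one-call reflection splittings on monotone inclusions*, arXiv:2609.18373.

[20] Y. Shehu and G. Cai, *Strong convergence result of forward-backward splitting methods for accretive operators in Banach spaces with applications*, RACSAM **112** (2018), 71–87.

[21] A. Sipoş, *A note on the Mann iteration for $k$-strict pseudocontractions in Banach spaces*, arXiv:1605.02237.

[22] V. Thomée, *Stability of difference schemes in the maximum-norm*, J. Differential Equations **1** (1965), 273–292.
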